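# A Short Proof of the Jumping Fluid Criterion for Robust Delay Stability of Max-Weight Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A queue is *delay stable* if its expected length is bounded over time. Sharifnassab and Tsitsiklis characterized a robust form of this property for single-hop Max-Weight networks with independent arrivals and positive tail exponents. Their theorem says that a queue is robustly delay stable exactly when it stays empty along every slightly perturbed fluid trajectory whose jumps respect a budget set by the tail exponents.

We give a short proof of this theorem under its original hypotheses. The Max-Weight fluctuation bound, on which both directions of the original proof rest, is replaced by an elementary monotonicity inequality. No truncation or exponential concentration is needed.

## 1. Introduction

Call an arrival stream *light-tailed* if its moments of some order above two are bounded, and *heavy-tailed* otherwise. When streams of both kinds share a Max-Weight scheduler, a burst at one queue can starve another. A queue with light-tailed input may therefore have unbounded expected length.

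Markakis, Modiano, and Tsitsiklis [5, 6] studied this effect and obtained a necessary condition for delay stability from fluid trajectories started by a single burst. Sharifnassab and Tsitsiklis [8] showed that several bursts can achieve what one cannot. They introduced *jumping fluid* trajectories and proved that these characterize robust delay stability. This is Theorem 5.1 of [8], restated below as Theorem 4.1.

### 1.1. Contributions

The proof in [8] consists of ten lemmas together with the fluctuation bound of [10]. That bound depends in turn on a sensitivity theorem for piecewise constant subgradient systems [9], proved by induction on the dimension. We use none of these results. Three changes make this possible.

(a) **Jumps are detected on blocks of time.** If the total input to a queue over a block is atypical, we treat all of it as one jump. One moment inequality then gives the probability estimate, and expanding one square controls the dynamics on typical blocks.

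(b) **The destabilizing arrivals are a deterministic flow plus rare Bernoulli batches.** On the event of interest there are no fluctuations to estimate.

(c) **Trajectories are compared through the $L^1$ distance between their inputs.** A slightly late jump costs little in this distance, so all jumps and rate changes are handled at once.

The proof also covers nominal rate vectors with zero components. The theorem allows them, but one step in [8] needs an additional argument for them (Section 4.2).

Beyond elementary analysis and probability, we use two textbook results. One is the Marcinkiewicz–Zygmund inequality, stated in Appendix A.3. The other is that a convex cone is polyhedral if and only if it is finitely generated, so that sums and intersections of polyhedral cones are polyhedral [7, Section 19].

### 1.2. Related works

The closest work is [8], which contains the only other proof of the theorem that we know. We retain several of its ideas:

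- measuring the distance to reachable sets indexed by jump counts;
- using rate robustness and monotonicity to make those sets attract;
- tolerating larger errors further in the past, and counting jumps by a union bound;
- proving necessity with ever longer episodes and an extra logarithmic factor in the tails.

Our reachable sets are built differently. Their construction was suggested by the fact that a fluid trajectory follows its minimum-norm drift and slows down whenever that drift changes [9, Lemma 2]. We prove the part of this fact that we need.

Quadratic drift calculations for Max-Weight go back to Tassiulas and Ephremides [12], and Eryilmaz and Srikant [4] used the drift of a distance to prove state space collapse. The estimate behind (c) adapts the classical continuity argument for Skorokhod problems; see Tanaka [11] and Cépa [1]. A similar budget on jumps appears in [2], for networks with fixed service and routing.

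### 1.3. Outline

Sections 2 and 3 recall the definitions of [8], and Section 4 states the theorem. Sections 5 and 6 prove its two directions through five lemmas, whose proofs are in Appendices A and B. Section 7 contains a brief discussion.

### 1.4. Notation

We write $\|x\|$ for the Euclidean norm, $|x|$ for $\sum_j|x_j|$, and $d(x,W)$ for the Euclidean distance from $x$ to a set $W$. The $j$th unit vector is $e_j$. The order $\succeq$, the positive part $[x]^+$, and minima of vectors are componentwise. A dot denotes a right derivative. We set $\infty\cdot0=0$.

## 2. The model

### 2.1. The network and the Max-Weight policy

There are $\ell$ queues and a finite nonempty set $\mathcal M\subset\mathbb R_+^\ell$ of service vectors. As in [8], $\mathcal M$ is closed under replacing entries by zero. For $x\succeq0$, let

$$\mathcal M(x)=\operatorname*{argmax}_{\nu\in\mathcal M}\ \nu^\top x,\qquad \overline{\mathcal M}(x)=\operatorname{conv}\mathcal M(x).$$

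Given nonnegative arrival vectors $A(t)$, $t\in\mathbb Z_+$, the queue lengths satisfy $Q(0)=0$ and

$$Q(t+1)=[Q(t)-\mu(t)]^++A(t),\qquad \mu(t)\in\mathcal M(Q(t)).$$

Ties are broken arbitrarily. The service actually used is $\sigma(t)=\min\{\mu(t),Q(t)\}$, so that

$$Q(t+1)=Q(t)+A(t)-\sigma(t).\tag{2.1}$$

### 2.2. Tail exponents

The *tail exponent* of $A_j(\cdot)$ is the supremum of those $g$ for which some random variable $X\ge0$ with $\mathbb E[X^{1+g}]<\infty$ stochastically dominates every $A_j(t)$. For a process with bounded means, it equals

$$\sup\Big\{g\ge0:\ \sup_t\mathbb E\big[A_j(t)^{1+g}\big]<\infty\Big\}.\tag{2.2}$$

Indeed, domination bounds the moments. Conversely, suppose that the moments of order $1+g$ are at most $C$. Markov's inequality gives domination by a variable with tail $\min\{1,Cx^{-1-g}\}$, whose moments of order below $1+g$ are finite.

### 2.3. Robust delay stability

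Fix a nominal rate vector $\lambda^*\succeq0$ and a vector $\gamma\in(0,\infty]^\ell$.

**Definition 2.1.** The class $\mathcal A_\delta(\gamma;\lambda^*)$ consists of the arrival processes for which:

1. the variables $A_j(t)$ are independent over all $j$ and $t$;
2. each $A_j(\cdot)$ has tail exponent $\gamma_j$;
3. $\|\mathbb E[A(t)]-\lambda^*\|\le\delta$ for all $t$.

Queue $m$ is *robustly delay stable* (RDS) if, for some $\delta>0$, every process in $\mathcal A_\delta(\gamma;\lambda^*)$ gives $\sup_t\mathbb E[Q_m(t)]<\infty$.

## 3. Jumping fluid models

**Definition 3.1.** Let $\epsilon\ge0$ and $n\in\mathbb Z_+^\ell$. An *$\epsilon$-JF$(n)$ trajectory* is a function $q:\mathbb R\to\mathbb R_+^\ell$ that vanishes at negative times, is right-differentiable with left limits, and has the following properties.

1. Each $q_j$ has $n_j$ discontinuities, all upward.
2. For all $t\ge0$,
$$\dot q(t)\in\lambda(t)-\overline{\mathcal M}(q(t)),\tag{3.1}$$
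where $\lambda(\cdot)$ is nonnegative, right-continuous, and piecewise constant with finitely many pieces, and $\|\lambda(t)-\lambda^*\|\le\epsilon$.

The jump counts that respect the budget form the set

$$\mathcal N=\{n\in\mathbb Z_+^\ell:\ \gamma^\top n\le1\}.$$

This set is finite because every $\gamma_j$ is positive.

**Definition 3.2.** The *$\epsilon$-JF$(\gamma)$ condition* holds for queue $m$ if $q_m\equiv0$ along every $\epsilon$-JF$(n)$ trajectory with $n\in\mathcal N$. The *robust jumping fluid condition*, RJF$(\gamma)$, holds if this is so for some $\epsilon>0$.

## 4. Main result

**Theorem 4.1 (Sharifnassab and Tsitsiklis [8]).** *Consider a network as in Section 2.1, a rate vector $\lambda^*\succeq0$, tail exponents $\gamma\in(0,\infty]^\ell$, and a queue $m$. Then queue $m$ is RDS if and only if it satisfies the RJF$(\gamma)$ condition.*

### 4.1. Some intuition

Over $M$ slots, a heavy-tailed queue $j$ receives a burst of size comparable to $M$ with probability roughly $M^{-\gamma_j}$. A pattern with $n_j$ bursts at each queue $j$ thus has probability roughly $M^{-\gamma^\top n}$. This is summable in $M$ exactly when $n\notin\mathcal N$. The expectation of $Q_m$ is therefore decided by what the patterns in $\mathcal N$ can do to queue $m$.

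### 4.2. Remarks

*Overloaded networks.* The theorem does not require $\lambda^*$ to lie in the capacity region, and neither does our proof.

*Zero nominal rates.* Section 7.5 of [8] asserts that a set invariant under all nonnegative rates near $\lambda^*$ attracts the nominal fluid trajectories. The proof, in Appendix B.5 there, uses a rate $\lambda^*+\epsilon u$ with $u$ a unit vector. This rate is nonnegative for small $\epsilon$ when all components of $\lambda^*$ are positive, but it need not be otherwise.

For example, take $\mathcal M=\{0,e_1,e_2\}$, $\lambda^*=(2,0)$, and $0<\epsilon<1/2$. The set $\{x:x_1\ge x_2\ge1\}$ is invariant, yet the nominal trajectory $(2+t,0)$ stays at distance one from it. Lemma 5.2 avoids this difficulty by using finite unions of polyhedral cones and only upward perturbations of the rates.

## 5. Proof of the "if" direction (RJF ⟹ RDS)

Throughout this section, the $\epsilon$-JF$(\gamma)$ condition holds for queue $m$, with $\epsilon>0$ fixed.

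### 5.1. Outline of the proof

We construct sets $W(n)$ on which the $m$th coordinate vanishes and toward which the dynamics drift. We then cut $[0,T)$ into blocks that lengthen toward the past. When a queue has atypical input in a block, we absorb that input by increasing $n$. With high probability, $n$ stays in $\mathcal N$. Only boundedly many blocks are then atypical, and the drift in the other blocks removes the errors they cause.

### 5.2. Monotonicity of Max-Weight dynamics

Let

$$B=1+\|\lambda^*\|+\max_{\mu\in\mathcal M}\|\mu\|.$$

The following inequality does not use the JF condition, and it serves in both directions of the theorem.

**Lemma 5.1.** *On every sample path, for all $t$, all $p\succeq0$, and all $\nu\in\overline{\mathcal M}(p)$,*

$$(Q(t)-p)^\top(\nu-\sigma(t))\le B^2.$$

The proof is in Appendix A.1.

### 5.3. Attracting sets

**Lemma 5.2.** *There are a constant $\kappa\in(0,1]$ and closed sets $W(n)\subset\mathbb R_+^\ell$, $n\in\mathcal N$, each containing $0$, with the following properties.*

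(a) *Every $x\in W(n)$ has $x_m=0$.*

(b) *If $n+e_j\in\mathcal N$, then $W(n)+\mathbb R_+e_j\subset W(n+e_j)$.*

(c) *If $x\succeq0$ and $p$ is a point of $W(n)$ nearest to $x$, then some $\nu\in\mathcal M(p)$ satisfies*

$$(x-p)^\top(\lambda^*-\nu)\le-\kappa\|x-p\|.$$

The proof is in Appendix A.2. Keeping $p$ and $\nu$ fixed over a whole block turns (c) into a statement about sample paths. Let $L=14B^2/\kappa$.

**Lemma 5.3.** *Let $n\in\mathcal N$, and let $t\ge0$ and $k\ge1$ be integers. Suppose that*

$$\Big\|\sum_{\tau=t}^{t+k-1}(A(\tau)-\lambda^*)\Big\|\le\frac{\kappa k}{2}\qquad\text{and}\qquad d(Q(t),W(n))\ge Lk.$$

*Then $d(Q(t+k),W(n))\le d(Q(t),W(n))-\kappa k/4$.*

This is also proved in Appendix A.2.

### 5.4. Blocks and bursts

Set $\delta=\kappa/(4\ell)$ and fix an arrival process in $\mathcal A_\delta(\gamma;\lambda^*)$. Given positive integers $T$, $M$, and $\alpha$, define

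$$k_i=Mi^\alpha,\qquad t_0=T,\qquad t_i=\max\{t_{i-1}-k_i,\,0\}\qquad(i\ge1).$$

*Block $i$* is the set $I_i$ of integers in $[t_i,t_{i-1})$. It has at most $k_i$ elements, and exactly $k_i$ if $t_i>0$. Queue $j$ has a *burst* in block $i$ if

$$\Big|\sum_{t\in I_i}(A_j(t)-\lambda_j^*)\Big|>2\delta k_i.$$

Let $N_j$ be the number of blocks in which queue $j$ has a burst, and let $N=(N_1,\dots,N_\ell)$.

**Lemma 5.4.** *There are a positive integer $\alpha$ and constants $\beta>1$ and $C_1$ such that, for all $T$ and $M$,*

$$\mathbb P(N\notin\mathcal N)\le C_1M^{-\beta}.$$

The proof is in Appendix A.3. We fix this $\alpha$.

### 5.5. Deterministic analysis

Consider a sample path with $N\in\mathcal N$. Let $N^{(i)}$ count the bursts before time $t_i$, that is, in blocks of index greater than $i$. Since $N^{(i)}\preceq N$, we have $N^{(i)}\in\mathcal N$. Put

$$D_i=d\big(Q(t_i),W(N^{(i)})\big).$$

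Every block satisfies

$$D_{i-1}\le D_i+Bk_i.\tag{5.1}$$

To see this, let $J$ be the total input during block $i$, with the coordinates that have no burst set to zero. Lemma 5.2(b) gives $W(N^{(i)})+J\subset W(N^{(i-1)})$. The remaining input has norm at most $(\|\lambda^*\|+1)k_i$, and the service has norm at most $k_i\max_{\mu\in\mathcal M}\|\mu\|$. This proves (5.1).

Let $r\ge1$ be the smallest index with $D_r\le Lk_r$. It exists because $D_i=0$ once $t_i=0$. For $1\le i<r$ we have $D_i>Lk_i$, so $t_i>0$ and block $i$ has full length. If that block has no burst, Lemma 5.3 gives

$$D_{i-1}\le D_i-\kappa k_i/4.\tag{5.2}$$

Let $\bar n=\max_{n\in\mathcal N}|n|$. Then (5.2) holds for all but at most $\bar n+1$ of the indices $1,\dots,r$. For each exception, (5.1) shows that (5.2) holds after adding $2Bk_r$ to its right-hand side. Summing over $i$, with $H=L+2B(\bar n+1)$, yields

$$D_0\le Hk_r-\frac\kappa4\sum_{i=1}^rk_i\le M\Big(Hr^\alpha-\frac{\kappa\,r^{\alpha+1}}{4(\alpha+1)}\Big)\le C_2M.$$

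Here $C_2$ is the supremum over $r\ge0$ of the polynomial in parentheses. It is positive, finite, and independent of $T$, $M$, and the sample path.

### 5.6. Bounding $\mathbb E[Q_m(T)]$

By Lemma 5.2(a), $Q_m(T)\le D_0\le C_2M$ whenever $N\in\mathcal N$. Lemma 5.4 therefore gives $\mathbb P(Q_m(T)>C_2M)\le C_1M^{-\beta}$ for every positive integer $M$. Hence

$$\mathbb E[Q_m(T)]\le C_2\Big(1+C_1\sum_{M\ge1}M^{-\beta}\Big).$$

The right-hand side is finite and does not depend on $T$, so queue $m$ is RDS. ∎

## 6. Proof of the reverse direction (RDS ⟹ RJF)

Suppose that RJF$(\gamma)$ fails for queue $m$, and fix any $\delta>0$. We construct a process in $\mathcal A_\delta(\gamma;\lambda^*)$ for which $\mathbb E[Q_m(t)]$ is unbounded.

### 6.1. Outline of the proof

During an episode of length $T$, the arrivals copy the rates of a trajectory that makes $q_m$ positive. Each jump of that trajectory is attempted by Bernoulli trials in a short window. With probability much larger than $1/T$, every window has exactly one success, and $Q_m$ ends the episode at a level of order $T$.

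### 6.2. Tracking a jumping fluid trajectory

There is a $(\delta/2)$-JF$(n)$ trajectory $q$, with $n\in\mathcal N$, such that $q_m(t^*)>0$ for some $t^*$. By right-continuity, we may take $t^*$ positive and different from the jump times. The function $t\mapsto q(t^*t)/t^*$ is again such a trajectory, so we may assume $t^*=1$. Put $c=q_m(1)>0$.

List the jumps before time $1$ as $k=1,\dots,K$, where $K=0$ is allowed. Jump $k$ has time $\theta_k\in[0,1)$, coordinate $j_k$, and size $a_k>0$. The times need not be distinct, and $\sum_k\gamma_{j_k}\le1$.

Between jumps, $q$ is continuous with a bounded right derivative, and is therefore Lipschitz. Thus (3.1) gives, for $t\in[0,1]$,

$$q(t)=y(t)-\int_0^t\nu(\tau)\,d\tau,\qquad y(t)=\int_0^t\lambda(\tau)\,d\tau+\sum_{k:\,\theta_k\le t}a_ke_{j_k},\tag{6.1}$$

where $\nu(t)=\lambda(t)-\dot q(t)\in\overline{\mathcal M}(q(t))$.

For integers $b\ge0$ and $T\ge1$, define the scaled state and the scaled input over $[b,b+T]$ by

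$$\hat q(t)=\frac{Q(b+\lfloor Tt\rfloor)}{T},\qquad \hat y(t)=\frac1T\Big(Q(b)+\sum_{\tau=0}^{\lfloor Tt\rfloor-1}A(b+\tau)\Big),\qquad t\in[0,1].$$

**Lemma 6.1.** *On every sample path,*

$$\|\hat q(1)-q(1)\|\le\|\hat y(1)-y(1)\|+\Big(4B\int_0^1\|\hat y(t)-y(t)\|\,dt+\frac{6B^2}{T}\Big)^{1/2}.$$

The proof is in Appendix B.

### 6.3. Defining the arrivals

Choose a large integer $b_1$, and set $T_i=b_i^3$ and $b_{i+1}=b_i+T_i$. *Episode $i$* is the interval $[b_i,b_{i+1})$. All the random variables $X_j(t)$ and $\xi_{k,\tau}$ introduced below are independent, also across episodes.

The slots before $b_1$ serve only to make the tail exponents exact. There we let $A_j(t)=\lambda_j^*+X_j(t)$. If $\gamma_j=\infty$, then $X_j(t)=0$. Otherwise,

$$\mathbb P(X_j(t)>x)=\min\{1,(x_0/x)^{1+\gamma_j}\},\qquad x>0,$$

with $x_0>0$ so small that $\|\mathbb E[X(t)]\|\le\delta$.

For an episode with start $b=b_i$ and length $T=T_i$, let

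$$h=\lceil T/\log T\rceil,\qquad \pi_k=T^{-1-\gamma_{j_k}}\log^2T.$$

*Window $k$* consists of the $h$ consecutive integers beginning at $\lceil\theta_kT\rceil$. Let $\xi_{k,\tau}$ be Bernoulli with mean $\pi_k$ if $\tau$ is in window $k$, and zero otherwise. Set

$$A(b+\tau)=\lambda(\tau/T)+T\sum_{k=1}^Ka_k\,\xi_{k,\tau}\,e_{j_k},\qquad 0\le\tau<T.$$

We take $b_1$ so large that, in every episode, the windows lie in $[0,T)$, each $\pi_k$ is below one, and $T\sum_ka_k\pi_k\le\delta/2$. This is possible because $\theta_k<1$ and $\gamma_{j_k}>0$.

The variables $A_j(t)$ are then independent, and $\|\mathbb E[A(t)]-\lambda^*\|\le\delta$ for all $t$. If $0\le g<\gamma_j$, then $T^{1+g}\pi_k$ is bounded over the episodes for each $k$ with $j_k=j$. Hence $\sup_t\mathbb E[A_j(t)^{1+g}]<\infty$. If $\gamma_j<\infty$, we also have $\mathbb E[A_j(0)^{1+\gamma_j}]=\infty$. By (2.2), the process belongs to $\mathcal A_\delta(\gamma;\lambda^*)$.

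### 6.4. $\mathbb E[Q_m]$ is large at the end of an episode

Let $G_i$ be the event that, in episode $i$, we have $\sum_\tau\xi_{k,\tau}=1$ for every $k$. As $i\to\infty$, we have $h\pi_k\to0$, while $h\pi_k\ge T_i^{-\gamma_{j_k}}\log T_i$. Therefore

$$T_i\,\mathbb P(G_i)=T_i\prod_{k=1}^Kh\pi_k(1-\pi_k)^{h-1}\ge(1-o(1))\,T_i^{\,1-\sum_k\gamma_{j_k}}(\log T_i)^K\longrightarrow\infty.\tag{6.2}$$

The logarithm gives the divergence when $K\ge1$, and the power of $T_i$ gives it when $K=0$.

Let $E_i$ be the event $\sum_{t<b_i}|A(t)|\le b_i^2$. It is independent of $G_i$, and $\mathbb P(E_i)\to1$ by Markov's inequality.

On $G_i\cap E_i$, the inputs $\hat y$ and $y$ for episode $i$ differ in three ways:

- the initial term $Q(b_i)/T_i$ has norm at most $1/b_i$;
- the integral of the step function $\lambda$ is replaced by a Riemann sum, with uniform error $O(1/T_i)$;
- each jump has the correct size and occurs by time $1$, but is late by at most $(h+1)/T_i=o(1)$.

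Thus $\|\hat y(1)-y(1)\|$ and $\int_0^1\|\hat y-y\|$ tend to zero, uniformly over these sample paths. For all large $i$, Lemma 6.1 then gives $Q_m(b_{i+1})\ge cT_i/2$ on $G_i\cap E_i$. By (6.2),

$$\mathbb E[Q_m(b_{i+1})]\ge\frac c2\,T_i\,\mathbb P(G_i)\,\mathbb P(E_i)\longrightarrow\infty.$$

Since $\delta>0$ was arbitrary, queue $m$ is not RDS. This completes the proof of Theorem 4.1. ∎

## 7. Discussion

### 7.1. Why monotonicity is enough

The fluctuation bound of [10] controls the tracking error by a constant multiple of the input fluctuations, over any horizon. Theorem 4.1 needs less. For sufficiency, robustness supplies a drift proportional to the block length, which absorbs errors that are a small fraction of that length. For necessity, any error of size $o(T)$ is acceptable.

### 7.2. A consequence, and questions not addressed

Section 5 applies the JF condition only to trajectories with $\lambda(t)\succeq\lambda^*$ (see Appendix A.2). Combined with Section 6, this shows that the RJF condition is unchanged if only upward perturbations of the rates are allowed.

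We have not addressed two questions raised in [8]: whether the theorem extends to zero tail exponents, and whether time-invariant rate perturbations suffice.

## Appendix A. Proofs of lemmas for the "if" direction

### A.1. Proof of Lemma 5.1

Drop the argument $t$. Since $\mu$ has maximum weight at $Q$ and $\nu$ has maximum weight at $p$, we have $(Q-p)^\top(\nu-\mu)\le0$. Since $\mu-\sigma=[\mu-Q]^+$ and $p\succeq0$,

$$(Q-p)^\top(\mu-\sigma)\le\sum_jQ_j[\mu_j-Q_j]^+\le\|\mu\|^2\le B^2.$$

Add the two inequalities. ∎

### A.2. Proofs of Lemmas 5.2 and 5.3

**Proof of Lemma 5.2.** Call $w$ a *feasible direction* of a set at $p$ if $p+\tau w$ belongs to the set for all sufficiently small $\tau>0$.

*Step 1: the nominal drift.* For $p\succeq0$, let $s(p)$ be the unique point of $\overline{\mathcal M}(p)$ nearest to $\lambda^*$, and put $v(p)=\lambda^*-s(p)$. The set $S$ of values of $s(\cdot)$ is finite. For $s\in S$, define the polyhedral cone

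$$C_s=\{x\succeq0: s\in\overline{\mathcal M}(x)\}=\{x\succeq0: x^\top(s-\nu)\ge0\ \text{ for all }\nu\in\mathcal M\}.$$

Uniqueness of the nearest point gives

$$p\in C_s,\quad s\ne s(p)\quad\Longrightarrow\quad\|\lambda^*-s\|>\|\lambda^*-s(p)\|.\tag{A.1}$$

The feasible directions of $C_{s(p)}$ at $p$ are determined by the active constraints. They form the convex cone

$$F(p)=\big\{w:\ w^\top(s(p)-\nu)\ge0\ \text{ for }\nu\in\mathcal M(p),\quad w_j\ge0\ \text{ whenever }p_j=0\big\}.$$

Clearly $p\in F(p)$. We claim that $v(p)\in F(p)$ as well. Write $s=s(p)$ and $v=v(p)$. The projection inequality says that $v^\top(s-\nu)\ge0$ for all $\nu\in\overline{\mathcal M}(p)$. If $p_j=0$, closure under zeroing lets us take $\nu=s-s_je_j$, which gives $s_jv_j\ge0$. Thus $v_j\ge0$ if $s_j>0$, while $v_j=\lambda_j^*\ge0$ if $s_j=0$. This proves the claim.

It follows that (3.1) with rate $\lambda^*$ has a continuous nonnegative solution from any $p\succeq0$. Move with velocity $v(p)$ for as long as the path remains in $C_{s(p)}$, which is a positive time, and repeat from the point reached. At that point $s(\cdot)$ has changed, since otherwise the motion could continue. By (A.1), the speed has strictly decreased. As $S$ is finite, some stage lasts forever.

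*Step 2: the sets, and properties (a) and (b).* Define

$$\Lambda=\lambda^*+[0,\epsilon/\ell]^\ell,\qquad K_s=\{\tau(\lambda-s):\tau\ge0,\ \lambda\in\Lambda\}.$$

Each $K_s$ is a polyhedral cone, generated by the vertices of $\Lambda-s$.

A *word* is a finite sequence whose letters are queue indices or elements of $S$, subject to one rule: if $s\in S$ is immediately followed by $s'\in S$, then $\|\lambda^*-s\|>\|\lambda^*-s'\|$. To each word $\omega$ attach a polyhedral cone $P_\omega\subset\mathbb R_+^\ell$ by

$$P_\varnothing=\{0\},\qquad P_{\omega j}=P_\omega+\mathbb R_+e_j,\qquad P_{\omega s}=\big((P_\omega\cap C_s)+K_s\big)\cap C_s.$$

Let $W(n)$ be the union of the cones $P_\omega$ over the words in which each index $j$ occurs $n_j$ times. A run of letters from $S$ contains no repetition, so this union is finite. Thus $W(n)$ is closed, contains $0$, and is invariant under positive scaling. Property (b) follows by appending the letter $j$.

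By construction, any $x\in W(n)$ is reached from $0$ by at most $n_j$ upward jumps in each coordinate $j$ and finitely many segments. Each segment has both endpoints in some $C_s$ and velocity $\lambda-s$, with $\lambda\in\Lambda$. By convexity it lies in $C_s$, so it satisfies (3.1). Continuing from $x$ as in Step 1 gives an $\epsilon$-JF$(n')$ trajectory with $n'\preceq n$. Hence $x_m=0$, which is (a).

We need one further property. For $p\in W(n)$ and $s=s(p)$,

$$\text{every }w\in F(p)\cap K_s\text{ is a feasible direction of }W(n)\text{ at }p.\tag{A.2}$$

It suffices to show that $(p+K_s)\cap C_s\subset W(n)$. Let $P_\omega$ be a cone of the union that contains $p$. If $\omega$ ends in $s$, the set in question lies in $P_\omega$, because $K_s+K_s=K_s$. Otherwise $\omega s$ is a word, by (A.1), and the set lies in $P_{\omega s}$.

*Step 3: the drift is strictly inward.* For $p\in W(n)$, let $U(p)$ be the compact set of unit vectors $u$ such that:

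- $u^\top w\le0$ for every feasible direction $w$ of $W(n)$ at $p$;
- $u_j\ge0$ whenever $p_j=0$.

We claim that

$$\min_{\nu\in\mathcal M(p)}u^\top(\lambda^*-\nu)<0\qquad\text{for all }u\in U(p).\tag{A.3}$$

Suppose instead that some $u\in U(p)$ has $u^\top(\lambda^*-\nu)\ge0$ for all $\nu\in\mathcal M(p)$. Write $s=s(p)$ and $v=v(p)$. Taking a convex combination gives $u^\top v\ge0$. Since $v\in F(p)\cap K_s$, (A.2) gives the reverse inequality, so $u^\top v=0$. Consequently

$$u^\top(s-\nu)=u^\top(\lambda^*-\nu)\ge0\qquad\text{for all }\nu\in\mathcal M(p),$$

and therefore $u\in F(p)$. Also $u^\top p=0$, because scaling invariance makes both $p$ and $-p$ feasible directions of $W(n)$.

Now consider

$$w=v+\eta(p+\eta u),\qquad\eta>0.$$

This vector belongs to the convex cone $F(p)$. For small $\eta$ we have $p+\eta u\succeq0$, by the second condition defining $U(p)$. Hence $\lambda^*+\eta(p+\eta u)\in\Lambda$ for small $\eta$, and $w\in K_s$. By (A.2), $u^\top w\le0$. But $u^\top w=\eta^2>0$. This contradiction proves (A.3).

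*Step 4: uniformity.* Consider the following finitely many linear forms: the coordinates, the forms $x\mapsto x^\top(\mu-\nu)$ with $\mu,\nu\in\mathcal M$, and the forms defining the cones that make up $W(n)$. Their signs at $p$ (positive, zero, or negative) determine the zero coordinates of $p$, the set $\mathcal M(p)$, and the feasible directions of $W(n)$ at $p$.

Thus the pair $(U(p),\mathcal M(p))$ takes only finitely many values as $n\in\mathcal N$ and $p\in W(n)$ vary. By compactness, the left-hand side of (A.3) is at most $-\kappa$ for a single $\kappa\in(0,1]$.

Finally, let $x$ and $p$ be as in (c). The case $x=p$ is trivial. Otherwise $(x-p)/\|x-p\|\in U(p)$: the first condition holds because $p$ is a nearest point, and the second because $x\succeq0$. This proves (c). ∎

**Proof of Lemma 5.3.** Put $x=Q(t)$, take $p$ and $\nu$ as in Lemma 5.2(c), and let $D=\|x-p\|$.

Arrivals are nonnegative, so each partial sum over the block has norm at most that of the total, which is at most $(\|\lambda^*\|+1)k$. Hence $\|Q(\tau)-x\|\le Bk$ for $t\le\tau\le t+k$. Lemma 5.1 then gives

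$$(x-p)^\top(\nu-\sigma(\tau))\le B^2+Bk\cdot2B\le3B^2k.$$

By (2.1), with sums over $t\le\tau<t+k$,

$$Q(t+k)-x=\sum_\tau(A(\tau)-\lambda^*)+k(\lambda^*-\nu)+\sum_\tau(\nu-\sigma(\tau)).$$

The inner product of this vector with $x-p$ is at most $\kappa kD/2-\kappa kD+3B^2k^2$. Expanding the square and using $D\ge14B^2k/\kappa$, we obtain

$$\|Q(t+k)-p\|^2\le D^2-\kappa kD+7B^2k^2\le D^2-\frac{\kappa kD}{2}\le\Big(D-\frac{\kappa k}{4}\Big)^2.$$

Since $p\in W(n)$ and $D\ge\kappa k/4$, the lemma follows. ∎

### A.3. Proof of Lemma 5.4

The Marcinkiewicz–Zygmund inequality [3, Section 10.3] states that for each $\rho\ge1$ there is a constant $c_\rho$ such that independent centered variables $Y_1,\dots,Y_k$ satisfy

$$\mathbb E\Big|\sum_tY_t\Big|^\rho\le c_\rho\,\mathbb E\Big(\sum_tY_t^2\Big)^{\rho/2}.$$

The right-hand side is at most $c_\rho k^{\max\{1,\rho/2\}}\max_t\mathbb E|Y_t|^\rho$, by subadditivity of $x\mapsto x^{\rho/2}$ if $\rho\le2$ and by convexity if $\rho\ge2$. Markov's inequality gives

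$$\mathbb P\Big(\Big|\sum_tY_t\Big|>\delta k\Big)\le c_\rho\,\delta^{-\rho}\,k^{-\min\{\rho-1,\,\rho/2\}}\max_t\mathbb E|Y_t|^\rho.\tag{A.4}$$

Padding with zeros shows that (A.4) also holds for fewer than $k$ variables.

Let $\partial\mathcal N$ be the finite set of vectors outside $\mathcal N$ of the form $n+e_j$ with $n\in\mathcal N$. Choose $\rho_j\in(1,1+\gamma_j)$ so that the positive numbers $g_j=\min\{\rho_j-1,\rho_j/2\}$ satisfy

$$\beta:=\min_{n\in\partial\mathcal N}g^\top n>1.$$

To do so, take $\rho_j>2$ when $\gamma_j>1$. Then $g_j>1$, which handles every $n$ that involves such a queue. When $\gamma_j\le1$, take $g_j=\rho_j-1$ close to $\gamma_j$. This handles the remaining vectors in $\partial\mathcal N$, because there are finitely many and each has $\gamma^\top n>1$. Finally, choose an integer $\alpha$ with $\alpha g_j>1$ for all $j$.

Let $p_{ij}$ be the probability that queue $j$ has a burst in block $i$. The mean arrivals are within $\delta$ of $\lambda_j^*$, so a burst forces the centered block sum to exceed $\delta k_i$ in absolute value. By (2.2) and (A.4),

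$$\sum_ip_{ij}\le C\sum_{i\ge1}(Mi^\alpha)^{-g_j}\le C'M^{-g_j},$$

where $C$ and $C'$ do not depend on $T$ or $M$.

Bursts for distinct pairs $(i,j)$ are independent. A union bound over their locations gives

$$\mathbb P(N\succeq n)\le\prod_j\Big(\sum_ip_{ij}\Big)^{n_j}\le(C')^{|n|}M^{-g^\top n}.$$

If $N\notin\mathcal N$, an increasing lattice path from $0$ to $N$ must leave $\mathcal N$, so $N\succeq n$ for some $n\in\partial\mathcal N$. Summing the last bound over $\partial\mathcal N$ proves the lemma. ∎

## Appendix B. Proof of the lemma for the reverse direction

**Proof of Lemma 6.1.** Put $\hat\sigma(t)=\sigma(b+\lfloor Tt\rfloor)$ and $z(t)=\int_0^t(\hat\sigma-\nu)$. By (2.1) and (6.1),

$$z=(\hat y-y)+R-(\hat q-q),\qquad R(t)=\int_{\lfloor Tt\rfloor/T}^t\hat\sigma(\tau)\,d\tau.\tag{B.1}$$

Here $\|R(t)\|\le B/T$ and $R(1)=0$.

Since $\overline{\mathcal M}(Tq(t))=\overline{\mathcal M}(q(t))$, Lemma 5.1 with $p=Tq(t)$ gives $(\hat q-q)^\top(\nu-\hat\sigma)\le B^2/T$. The function $z$ is Lipschitz, so for almost every $t$,

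$$\frac12\frac{d}{dt}\|z\|^2=(\hat y-y+R)^\top(\hat\sigma-\nu)+(\hat q-q)^\top(\nu-\hat\sigma)\le2B\|\hat y-y\|+\frac{3B^2}{T}.$$

Integrating from $z(0)=0$ yields

$$\|z(1)\|^2\le4B\int_0^1\|\hat y(t)-y(t)\|\,dt+\frac{6B^2}{T}.$$

The lemma follows from (B.1) at $t=1$ and the triangle inequality. ∎
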